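# Summable Steps of Trust Region Algorithms without Second Order Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region algorithms for minimizing $h(f(x))$, with $h$ convex and $f$ smooth, are known to take summable steps near minimax and $L_1$ solutions that satisfy strict complementarity and second order sufficiency. This paper asks how much of the second condition is needed when the model matrices are arbitrary bounded symmetric matrices. Let $f$ be analytic, $h$ polyhedral, and the multiplier unique and strictly complementary. It is proved that quadratic growth along each straight line through the limit is enough. This can hold at degenerate and non-isolated solutions, and the proof rests on the Maratos effect.

Two converse results hold when the step-bound is allowed to increase. At a local minimizer with a nonzero multiplier and an active manifold of dimension at least two, no weaker condition on the first two derivatives of $f$ is enough. For smooth analytic objectives, the strict local minimizers at which the steps are always summable are determined completely.

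**Key words:** Trust Region Algorithms, Nonsmooth Optimization, Maratos Effect, Łojasiewicz Inequality.

## 1. Introduction

Powell (1975) proved that the steps of a class of trust region algorithms are summable near a minimizer with a positive definite Hessian, and Yuan (1983) extended this theorem to the problem

$$\min_{x\in\mathbb R^n}F(x)=h(f(x)). \tag{1.1}$$

Here $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. We investigate when their conclusion survives at a degenerate solution.

The algorithms are those of Yuan (1983). We write $\|\cdot\|$ for a fixed norm on $\mathbb R^n$, and $|\cdot|$ for the Euclidean norm and its matrix norm. Given $x_k$, a step-bound $\Delta_k\in(0,\bar\Delta]$ and a symmetric matrix $B_k$, the step $d_k$ is a global minimizer, over $\|d\|\le\Delta_k$, of

$$\phi_k(d)=\ell_k(d)+\tfrac12d^TB_kd,\qquad \ell_k(d)=h(f(x_k)+f'(x_k)d). \tag{1.2}$$

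The predicted and actual reductions are

$$P_k=F(x_k)-\phi_k(d_k),\qquad A_k=F(x_k)-F(x_k+d_k). \tag{1.3}$$

We set $x_{k+1}=x_k+d_k$ if $A_k>0$, and $x_{k+1}=x_k$ otherwise. The iteration is *successful* if $A_k\ge c_2P_k$. The next step-bound satisfies

$$\|d_k\|\le\Delta_{k+1}\le c_1\|d_k\|\ \text{ after a success},\qquad c_3\|d_k\|\le\Delta_{k+1}\le c_4\|d_k\|\ \text{ otherwise}, \tag{1.4}$$

where $c_1\ge1$, $0<c_2<1$ and $0<c_3\le c_4<1$. If $P_k=0$, then $x_k$ is a Kuhn-Tucker point and the calculation stops. A *run* is an infinite sequence of iterations with $P_k>0$. It has *finite length* if $\sum\|d_k\|<\infty$.

Finite length implies that $\{x_k\}$ converges. It also implies that $\{B_k\}$ is bounded when, as Powell and Yuan assume,

$$|B_k|\le c_5+c_6\sum_{i=1}^k\Delta_i. \tag{1.5}$$

Yuan deduces finite length near $x^*$ from two conditions. Condition (I) is the bound $F(x)-F(x^*)\ge\kappa|x-x^*|^2$ on a neighbourhood of $x^*$. Condition (II) compares $F(x)-F(x^*)$ with the reduction of the linearized function. He verifies both for minimax and $L_1$ problems under strict complementarity and second order sufficiency. We replace them by the restriction of Condition (I) to lines.

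**Condition (L).** *For every $v\ne0$,*

$$\liminf_{t\downarrow0}\,[F(x^*+tv)-F(x^*)]/t^2>0. \tag{1.6}$$

If $F$ is twice continuously differentiable, Conditions (I) and (L) are equivalent. For nonsmooth $F$ the second is much weaker. For example, it holds at every minimizer of $|x^2+y^2-1|$.

Section 2 introduces *regular* Kuhn-Tucker points. For polyhedral $h$, these are the points near which $f$ is analytic and at which the multiplier is unique and strictly complementary. Section 3 proves that a run with bounded matrices has finite length if it converges to a regular point satisfying Condition (L). It also proves convergence itself, under (1.5), both for runs with suitably short steps and for runs that start near such a minimizer with a small step-bound.

Sections 4 and 5 assume $c_1>1$. Section 4 treats regular local minimizers with a nonzero multiplier and an active manifold of dimension at least two. There Condition (L) is exactly the condition on the first two derivatives of $f$ that guarantees finite length. Section 5 gives a necessary and sufficient condition for each individual strict local minimizer of a smooth analytic function. Section 6 specializes to minimax and $L_1$ problems.

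For instance, among runs with bounded matrices that converge to the origin, the results are as follows.

| Objective | Is the length always finite? |
|---|---|
| $x^4+(y-x^2)^2$ | yes |
| $x^6+(y-x^2)^2$ | no |
| $x^4+y^4$ | no |
| $x^4+y^4+\lvert z-x^2-y^2\rvert$ | yes |

Earlier work on degenerate problems places extra conditions on the algorithm. Absil, Mahony and Andrews (2005) assume a reduction proportional to the product of the gradient norm and the step length, or conditions on the models and steps that imply it. Noll and Rondepierre (2013) change the acceptance test. Bolte and Pauwels (2016) treat nonsmooth problems with uniformly strongly convex subproblems. We use the Łojasiewicz inequality as these authors do, but we derive the required reduction from the objective function.

Without such conditions less is known. Rebjock and Boumal (2023) show that exact trust region steps can leave the vicinity of a smooth non-isolated minimizer. For a method with $B_k=0$, Luo, Elango and Açıkmeşe (2024) found an error in a proof that the iterates converge, and repaired it under linear growth of $F$. The recent analysis of Rieussec and Bastin (2026) obtains summable steps from a positive definite Hessian.

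Below, $\kappa$ and $C$ are positive constants that may change from line to line, and $\alpha\asymp\beta$ means $\kappa\beta\le\alpha\le C\beta$. We put $b_k=1+|B_k|$.

## 2. Regular Kuhn-Tucker Points

This section describes $F$ near a solution and gives the first bounds on $P_k$.

Let $z^*=f(x^*)$. The point $x^*$ is a *Kuhn-Tucker point* if $f'(x^*)^T\lambda^*=0$ for some $\lambda^*\in\partial h(z^*)$. Equivalently, $d=0$ minimizes $h(z^*+f'(x^*)d)$. We call it *regular* if the following conditions hold.

* **(R1)** The map $f$ is real analytic near $x^*$, and $h(z^*+z)=h(z^*)+h'(z^*;z)$ for all small $z$.
* **(R2)** The multiplier $\lambda^*$ is unique and lies in the relative interior of $\partial h(z^*)$.

Every polyhedral $h$ has the property in (R1).

When working near one regular point, we take $x^*=0$ and $F(0)=0$. Let $V$ be the span of $Y=\partial h(z^*)-\lambda^*$, let $\Pi$ be the orthogonal projection onto $V$, and let $p$ be the support function of $Y$ on $V$. By (R2), $Y$ is a neighbourhood of zero in $V$. Hence, for some $\sigma>0$,

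$$p(z)\ge\sigma|z|,\qquad z\in V. \tag{2.1}$$

Define $a(x)=\lambda^{*T}(f(x)-z^*)$, $r(x)=\Pi(f(x)-z^*)$, $J=r'$ and $G=\nabla^2a(0)$. Then $\nabla a(0)=0$, and for small $x$, $x_k$ and $d$ we have

$$F(x)=a(x)+p(r(x)),\qquad \ell_k(d)=a(x_k)+\nabla a(x_k)^Td+p(r(x_k)+J(x_k)d). \tag{2.2}$$

The map $J(0)$ is onto $V$. Indeed, a nonzero $y\in V$ with $J(0)^Ty=0$ would give further multipliers $\lambda^*+\epsilon y$. We can therefore define the projected gradient

$$g=\nabla a+J^Ty,\qquad y=-(JJ^T)^{-1}J\nabla a. \tag{2.3}$$

It satisfies $Jg=0$, and both $g(x)$ and $y(x)$ tend to zero with $x$.

Let $T=\ker J(0)$. Near the origin, the *active manifold* $\{r=0\}$ consists of the points $\pi=u+W(u)$ with $u\in T$. Here $W:T\to T^\perp$ is analytic and $W(u)=O(|u|^2)$. Put $\Phi(u)=a(u+W(u))$. The Hessian of $\Phi$ at zero is the restriction of the form $G$ to $T$.

The vectors $s+W'(u)s$, $s\in T$, make up $\ker J(\pi)$, which contains $g(\pi)$. Therefore, for small $u$,

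$$\nabla\Phi(u)^Ts=g(\pi)^T(s+W'(u)s),\qquad |g(\pi)|\le|\nabla\Phi(u)|\le2|g(\pi)|. \tag{2.4}$$

Every small $x$ has the form $u+W(u)+\omega$ with $\omega\in T^\perp$. As $x\to0$,

$$a(x)=\Phi(u)+o(|\omega|),\qquad r(x)=J(0)\omega+o(|\omega|),\qquad g(x)=g(\pi)+O(|\omega|). \tag{2.5}$$

In particular, $|r(x)|\asymp|\omega|$.

**Lemma 2.1** *At a regular point, Condition (L) holds if and only if*

$$q(v):=h'(z^*;f''(0)[v,v])=v^TGv+p(r''(0)[v,v])>0\quad\text{for all nonzero } v\in T. \tag{2.6}$$

*At a regular local minimizer it fails if and only if some nonzero $v\in T$ satisfies $v^TGv=0$ and $r''(0)[v,v]=0$.*

**Proof** Let $t\downarrow0$. If $v\notin T$, then $F(tv)=tp(J(0)v)+o(t)$, and the coefficient is positive. If $v\in T$, then $F(tv)=\frac12t^2q(v)+o(t^2)$. This proves the first statement. At a local minimizer $\Phi\ge0$, so both terms of $q(v)$ are nonnegative on $T$. The second statement now follows from (2.1). $\square$

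The next lemma is a variant of Lemma 2.1 of Yuan (1983).

**Lemma 2.2** *On any iteration, if $\ell_k(s)\le F(x_k)-\gamma|s|$ with $s\ne0$ and $\gamma>0$, then*

$$P_k\ge\kappa\gamma\min\{|s|,|d_k|,\gamma/b_k\}. \tag{2.7}$$

*If $x_k$ is sufficiently close to a regular point, then, with $g=g(x_k)$ and $r=r(x_k)$,*

$$P_k\ge\kappa|g|\min\{|d_k|,|g|/b_k\}, \tag{2.8}$$

$$P_k\ge\kappa\min\{|r|,|d_k|,1/b_k\}. \tag{2.9}$$

**Proof** Choose $\kappa_0>0$ such that $\kappa_0|d|\,\|e\|\le\|d\|$ for all $d$ and all $e$ with $|e|=1$. Let $t=\min\{|s|,\kappa_0|d_k|,\gamma/b_k\}$. The vector $ts/|s|$ is feasible, so convexity gives $P_k\ge\gamma t-\frac12b_kt^2\ge\frac12\gamma t$. This is (2.7).

For (2.8), take $s=-g$ and $\gamma=|g|$. For (2.9), take $s=-J^T(JJ^T)^{-1}r$. Then $|s|\asymp|r|$ and $F(x_k)-\ell_k(s)=p(r)-\nabla a^Ts\ge\kappa|s|$, because $\nabla a$ is small. $\square$

We use the following theorem of Łojasiewicz (1963). If $\Phi$ is analytic near zero and $\Phi(0)=0$, then there is $\theta\in[\frac12,1)$ such that

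$$|\Phi(u)|^\theta\le C|\nabla\Phi(u)|\quad\text{for all small }u. \tag{2.10}$$

**Lemma 2.3** *Near a regular point, $|F(x)|^\theta\le C\chi(x)$, where $\chi=\max\{|g|,|r|^{1/2}\}$.*

**Proof** By (2.2), (2.4) and (2.5), we have $|F(x)|\le|\Phi(u)|+C|r(x)|$ and $|\nabla\Phi(u)|\le2|g(x)|+C|r(x)|$. Apply (2.10), and use $|r|\le|r|^\theta\le|r|^{1/2}$ for $|r|\le1$. $\square$

## 3. Convergence Results

This section shows that Condition (L) excludes successful steps that are long compared with the reduction they achieve. We consider iterations on which

$$|d_k|\le\delta,\quad\text{and either } |B_kd_k|\le\delta \text{ or } B_k\text{ is positive semidefinite}. \tag{3.1}$$

**Lemma 3.1** *Let $x^*$ be regular and satisfy Condition (L). There are $\delta,\kappa>0$, independent of the run, such that*

$$P_k\ge\kappa\min\{|d_k|^2,1/b_k\} \tag{3.2}$$

*whenever $|x_k-x^*|\le\delta$, $A_k\ge0$ and (3.1) holds.*

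**Proof** Suppose not. Then there is a sequence of iterations, possibly from different runs, along which

$$x\to0,\qquad d\to0,\qquad F(x+d)\le F(x),\qquad P=o(|d|^2),\qquad bP\to0,$$

and either $Bd\to0$ or every $B$ is positive semidefinite. We omit the index.

Optimality of $d$ gives $\zeta+Bd+\nu=0$, where $\zeta\in\partial\ell(d)$ and $\nu$ is normal to the trust region at $d$. Thus $\nu^Td=\|\nu\|_*\|d\|$, where $\|\cdot\|_*$ is the dual norm. By convexity,

$$F(x)-\ell(d)\ge-\zeta^Td=d^TBd+\|\nu\|_*\|d\|.$$

Since $P=F(x)-\ell(d)-\frac12d^TBd$, it follows that

$$F(x)-\ell(d)\le2P,\qquad \tfrac12d^TBd+\|\nu\|_*\|d\|\le P. \tag{3.3}$$

These two inequalities hold on every iteration of every run.

If $B$ is positive semidefinite, then $|Bd|^2\le b\,d^TBd\le2bP$. So $Bd\to0$ in both cases. The second part of (3.3) gives $\|\nu\|_*\le P/\|d\|+C|Bd|\to0$, and hence $\zeta\to0$.

By (2.2), $\zeta=\nabla a(x)+J(x)^T\hat y$ for some $\hat y\in\partial p(\hat r)$, where $\hat r=r(x)+J(x)d$. Because $J(0)$ is onto, $\hat y\to0$. On the other hand $\hat y^T\hat r=p(\hat r)\ge\sigma|\hat r|$. Therefore, eventually,

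$$r(x)+J(x)d=0. \tag{3.4}$$

Since $P=o(|d|)$ and $P=o(1/b)$, inequality (2.9) gives $|r(x)|\le CP$. Thus $J(x)d=o(|d|)$, and along a subsequence $d/|d|$ tends to a unit vector $v\in T$. Taylor's theorem, (2.2) and (3.4) now give

$$F(x+d)-\ell(d)=\tfrac12|d|^2\,(q(v)+o(1)). \tag{3.5}$$

The left-hand side is at most $F(x)-\ell(d)\le2P=o(|d|^2)$. This contradicts (2.6). $\square$

**Lemma 3.2** *Suppose that $\bar x$ either is not a Kuhn-Tucker point, or is regular and satisfies Condition (L). There are $\delta,\kappa>0$ and $\theta\in(0,1)$, independent of the run, such that*

$$P_k\ge\kappa\,|F(x_k)-F(\bar x)|^\theta\,|d_k|/b_k \tag{3.6}$$

*on every successful iteration that satisfies $|x_k-\bar x|\le\delta$ and (3.1).*

**Proof** In the first case some $s$ satisfies $h(f(\bar x)+f'(\bar x)s)<F(\bar x)$. By continuity, (2.7) applies near $\bar x$ with fixed $s$ and $\gamma$. So $P_k\ge\kappa|d_k|/b_k$, which implies (3.6).

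In the second case, choose $\delta\le1$ so small that $\chi=\chi(x_k)\le1$. Then (2.8) and (2.9) imply $P_k\ge\kappa\chi\min\{|d_k|,\chi/b_k\}$. If $|d_k|\le\chi$, this gives $P_k\ge\kappa\chi|d_k|/b_k$. If $|d_k|>\chi$, the same bound follows from (3.2). Lemma 2.3 completes the proof. $\square$

The next lemma combines the usual Łojasiewicz argument with a summation due to Powell (1975).

**Lemma 3.3** *Let a run satisfy (1.5), let $F(x_k)$ have a finite limit $F_\infty$, and put $e_k=F(x_k)-F_\infty$. Suppose that $P_k\ge\kappa e_k^\theta|d_k|/b_k$ for all large successful $k$, where $0<\theta<1$. Then $\sum\Delta_k<\infty$, the matrices are bounded, and $x_k$ tends to a Kuhn-Tucker point.*

**Proof** Let $S_k$ be the sum of $\|d_i\|$ over the successful $i\le k$. Summing (1.4) gives

$$(1-c_4)\sum_{i=1}^{k+1}\Delta_i\le\Delta_1+c_1S_k. \tag{3.7}$$

Hence $b_k\le C(1+S_{k-1})$. For large successful $k$, concavity gives

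$$e_k^{1-\theta}-e_{k+1}^{1-\theta}\ge(1-\theta)e_k^{-\theta}A_k\ge\kappa\|d_k\|/b_k. \tag{3.8}$$

The sequence $e_k$ is nonincreasing, so $\sum(S_k-S_{k-1})/(1+S_{k-1})$ is finite. This sum bounds $\log(1+S_k)$ for every $k$. Thus $\sum\Delta_k<\infty$ by (3.7). Consequently $B_k$ is bounded and $x_k$ has a limit $\bar x$.

Suppose that $\bar x$ is not a Kuhn-Tucker point. Then $P_k\ge\kappa|d_k|$ for large $k$ by (2.7), while $A_k-P_k=o(|d_k|)$. So all late iterations are successful.

If $\|d_k\|<\Delta_k$, then $f'(x_k)^T\lambda_k=-B_kd_k$ for some $\lambda_k\in\partial h(f(x_k)+f'(x_k)d_k)$. This happens only finitely often, since otherwise a limit point of $\lambda_k$ would be a multiplier at $\bar x$. Therefore $\Delta_{k+1}\ge\Delta_k$ for all large $k$, which is a contradiction. $\square$

**Theorem 3.4** *Let $K$ be a compact set in which every Kuhn-Tucker point is regular and satisfies Condition (L). There is $\delta>0$ with the following property. If a run satisfies (1.5), and if $\operatorname{dist}(x_k,K)\le\delta$ and (3.1) hold for all large $k$, then the run has finite length, its matrices are bounded, and $x_k$ tends to a Kuhn-Tucker point.*

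**Proof** Cover $K$ by finitely many of the open balls provided by Lemma 3.2, with centres $\bar x_i\in K$. Choose $\delta$ less than all their radii, and so small that the balls contain every point within distance $\delta$ of $K$. Let $\theta$ be the largest of the exponents.

The run is bounded, so $F_\infty$ is finite. If $F(\bar x_i)=F_\infty$, then $|F(x_k)-F(\bar x_i)|=e_k$. Otherwise this quantity has a positive limit. In both cases it is at least $e_k$ for large $k$, and also $e_k\le1$. Hence (3.6) gives the hypothesis of Lemma 3.3. $\square$

**Corollary 3.5** *Let a run converge to a regular point that satisfies Condition (L). If its matrices are bounded, or are positive semidefinite and satisfy (1.5), then it has finite length.*

**Proof** By (1.4), $\Delta_{k+1}\le\max\{c_4\Delta_k,\,c_1\|x_{k+1}-x_k\|\}$, so $d_k\to0$. Apply Theorem 3.4 with $K$ consisting of the limit alone. $\square$

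For a close start at a minimizer, (3.1) need not be assumed.

**Theorem 3.6** *Let $x^*$ be a regular local minimizer that satisfies Condition (L), and fix $c_1,\dots,c_6$. For every $\epsilon>0$ there is $\eta>0$ such that every run with (1.5) and $|x_1-x^*|+\Delta_1\le\eta$ satisfies $\sum\Delta_k\le\epsilon$. Its matrices are bounded and it converges to a Kuhn-Tucker point.*

**Proof** Take $\eta\le\epsilon$. We may assume that $\epsilon$ is so small that $\sum_{i\le k}\Delta_i\le\epsilon$ implies, for all $i\le k$,

$$|x_i-x^*|\le\delta,\qquad |d_i|\le\delta,\qquad |B_id_i|\le\delta,\qquad F(x_{i+1})\ge F(x^*),$$

where $\delta$ comes from Lemma 3.2.

Suppose that $\sum_{i\le k}\Delta_i\le\epsilon$, which is true for $k=1$. Then (3.8) holds for the successful $i\le k$, with $e_i=F(x_i)-F(x^*)$ and $b_i\le1+c_5+c_6\epsilon$. Hence $S_k\le Ce_1^{1-\theta}$, where $C$ is independent of $k$, $\eta$ and the run. For small $\eta$, (3.7) then gives $\sum_{i\le k+1}\Delta_i\le\epsilon$. Induction proves the bound, and the last assertions follow as in Lemma 3.3. $\square$

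## 4. Runs of Infinite Length

This section proves the converse. We first show how a sequence in $T$ can be turned into a run.

**Lemma 4.1** *Let $x^*=0$ be regular and let $c_1>1$. For a sequence $u_k\to0$ in $T$, put*

$$s_k=u_{k+1}-u_k,\qquad \tau_k=-\nabla\Phi(u_k)^Ts_k,\qquad R_k=W(u_{k+1})-W(u_k)-W'(u_k)s_k.$$

*Suppose that, for large $k$,*

* *(a) $\tau_k>0$, $\ \tau_{k+1}/\tau_k\to1$ and $\|s_{k+1}\|/\|s_k\|\to1$;*
* *(b) $|\nabla\Phi(u_k)|^2\le C\tau_k$;*
* *(c) $\Phi(u_k)-\Phi(u_{k+1})\ge\frac34\tau_k$;*
* *(d) $p(-J(0)R_k)\le\frac18\tau_k$.*

*If $\sum\|s_k\|=\infty$, then there is a run of infinite length that converges to $0$. Its matrices are bounded and positive definite, and all its iterations are successful.*

**Proof** We construct points $x_k=u_k+W(u_k)+\omega_k$, starting with $\omega_k=0$ at a large index. Let $d_k$ be the unique vector whose $T$-component is $s_k$ and which satisfies $r(x_k)+J(x_k)d_k=0$. Set $x_{k+1}=x_k+d_k$.

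Put $\bar d_k=s_k+W'(u_k)s_k$. The vector $d_k-\bar d_k+\omega_k$ lies in $T^\perp$ and equals $\omega_{k+1}+R_k$. Its image under $J(x_k)$ is

$$[J(x_k)\omega_k-r(x_k)]-J(x_k)\bar d_k=O(|\omega_k|^2)+O(|\omega_k||s_k|).$$

Therefore

$$|\omega_{k+1}+R_k|\le C|\omega_k|(|\omega_k|+|s_k|). \tag{4.1}$$

By (a), (d) and (2.1), $|R_k|\le C_0\tau_{k+1}$ for some $C_0>0$. Since $s_k\to0$ and $\tau_k=o(|s_k|)$, induction in (4.1) gives $|\omega_k|\le2C_0\tau_k$, provided that the starting index is large. Consequently

$$x_k\to0,\qquad \omega_{k+1}=-R_k+o(\tau_k),\qquad d_k=\bar d_k+O(\tau_k)=s_k+o(|s_k|). \tag{4.2}$$

Write $g_k,y_k,r_k$ for the values at $x_k$. By (2.4), (2.5) and (b), we have $\hat\tau_k:=-g_k^Td_k=\tau_k+o(\tau_k)$ and $|g_k|^2\le C\tau_k$. Hence, for large $k$, the matrices

$$B_k=I-\frac{d_kd_k^T}{|d_k|^2}+\frac{g_kg_k^T}{\hat\tau_k} \tag{4.3}$$

are bounded and positive definite, and $B_kd_k=-g_k$. (This is the BFGS formula applied to the identity.) For large $k$ we have $y_k\in Y=\partial p(0)$, so $g_k\in\partial\ell_k(d_k)$. Thus $d_k$ is the unique unconstrained minimizer of the strictly convex function $\phi_k$.

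Since $\nabla a(x_k)^Td_k=-\hat\tau_k+y_k^Tr_k$, we obtain

$$P_k=p(r_k)+\tfrac12\tau_k+o(\tau_k).$$

By (2.5), (4.2), (c) and (d),

$$A_k=p(r_k)+\Phi(u_k)-\Phi(u_{k+1})-p(-J(0)R_k)+o(\tau_k)\ge p(r_k)+\tfrac58\tau_k+o(\tau_k).$$

So $A_k>P_k>0$ for large $k$. The choice $\Delta_{k+1}=c_1\|d_k\|$ is then admissible, and it makes $d_{k+1}$ feasible, by (a) and (4.2). Discarding finitely many terms gives the run. $\square$

**Theorem 4.2** *Let $x^*$ be a regular local minimizer with $\lambda^*\ne0$ and $\dim T\ge2$, and let $c_1>1$. Let $\mathcal F$ be the set of continuously differentiable maps $\tilde f$ that are analytic near $x^*$ and satisfy $\tilde f(x)-f(x)=O(|x-x^*|^3)$. The following statements are equivalent.*

1. *Condition (L) holds at $x^*$.*
2. *For every $\tilde f\in\mathcal F$, every run for $h(\tilde f)$ that has bounded matrices and converges to $x^*$ has finite length.*

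*If they fail, the counterexample can be chosen so that $x^*$ is a strict local minimizer of $h(\tilde f)$ and the matrices are positive definite. If $f$ is polynomial, then $\tilde f$ can be taken polynomial.*

**Proof** Regularity and (2.6) are the same for all members of $\mathcal F$. So Corollary 3.5 shows that the first statement implies the second.

Suppose that Condition (L) fails, and let $v$ be a Euclidean unit vector given by Lemma 2.1. As $G$ is positive semidefinite on $T$, we have $v^TGu=0$ for all $u\in T$. Write $W(u)=Q[u,u]+O(|u|^3)$, with $Q$ symmetric and bilinear. The identity $r(u+W(u))=0$ gives $r''(0)[u,u]+2J(0)Q[u,u]=0$. Hence $Q[v,v]=0$.

Choose a unit vector $w\in T$ orthogonal to $v$, and write $u=\alpha v+\beta w+u'$ with $u'$ orthogonal to both. Put $\zeta=(\beta-\alpha^2)w+u'$, $\ p_0=p(-J(0)Q[w,w])$ and $\mu=1+6p_0$. Define

$$\tilde W(u)=Q[u,u]-\alpha^7Q[v,w],\qquad \tilde\Phi(u)=\tfrac12\zeta^TG\zeta+|\zeta|^4+\mu\beta^4. \tag{4.4}$$

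These polynomials agree with $W$ and $\Phi$ to second order, and $\tilde\Phi(u)>0$ for $u\ne0$.

If $\lambda^*$ belonged to $V$, then $J(0)^T\lambda^*=0$ would force $\lambda^*=0$. So the map $z\mapsto(\lambda^{*T}z,\Pi z)$ is onto $\mathbb R\times V$. Using a linear right inverse, choose $E(u)$ with

$$\lambda^{*T}E(u)=\tilde\Phi(u)-a(u+\tilde W(u)),\qquad \Pi E(u)=-r(u+\tilde W(u)).$$

Then $E(u)=O(|u|^3)$. Let $\tilde f(x)=f(x)+E(u)$, where $u$ is the $T$-component of $x$. This map belongs to $\mathcal F$, and it is polynomial if $f$ is. Its functions $W$ and $\Phi$ are those in (4.4). By (2.1), (2.2) and (2.5), the origin is a strict local minimizer of $h(\tilde f)$.

We apply Lemma 4.1 to $\tilde f$, using points $\alpha v+\alpha^2w$ on a parabola. Consider the step from the parameter $\alpha$ to the parameter $-t\alpha$. Its remainder is

$$R=(1-t^2)^2\alpha^4\,Q[w,w]+\alpha^3\left[2(1-t)(1+t)^2-\alpha^4(6+7t-t^7)\right]Q[v,w]. \tag{4.5}$$

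By the implicit function theorem, the bracket vanishes for some $t=t(\alpha)=1-\frac32\alpha^4+O(\alpha^8)$.

Take a small $\alpha_1>0$, and let $\alpha_{k+1}=-t(\alpha_k)\alpha_k$ and $u_k=\alpha_kv+\alpha_k^2w$. Then $|\alpha_k|$ decreases to zero. Thus $\prod t(\alpha_k)=0$, which forces $\sum\alpha_k^4=\infty$. Since $\|s_k\|\sim2|\alpha_k|\,\|v\|$, we get $\sum\|s_k\|=\infty$.

On the parabola $\zeta=0$, so $\nabla\tilde\Phi(u_k)=4\mu\alpha_k^6w$. Therefore

$$\tau_k\sim12\mu\alpha_k^{12},\qquad \tilde\Phi(u_k)-\tilde\Phi(u_{k+1})\sim12\mu\alpha_k^{12},\qquad p(-J(0)R_k)=(9p_0+o(1))\alpha_k^{12}.$$

Conditions (a), (b) and (c) follow at once, and (d) follows from $\mu>6p_0$. $\square$

## 5. Smooth Problem

In this section $m=1$ and $h(z)=z$. Thus $V=\{0\}$, $T=\mathbb R^n$, $\Phi=F$ and $g=\nabla F$. Condition (L) now says that the Hessian is positive definite. We go beyond second derivatives and decide the question for each analytic function with a strict local minimizer.

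**Theorem 5.1** *Let $F$ be analytic near a strict local minimizer $x^*=0$, with $F(0)=0$, and let $c_1>1$. Suppose that, for some $v$ with $|v|=1$ and some integer $j\ge1$,*

$$F(x)\asymp(v^Tx)^{2j}+|x-(v^Tx)v|^2\quad\text{near }0. \tag{5.1}$$

*Then every run that satisfies (1.5) and converges to $0$ has finite length. If there are no such $v$ and $j$, then some run with bounded positive definite matrices converges to $0$ and has infinite length.*

**Proof** Let $N$ be a subspace such that the form $\nabla^2F(0)$ is positive definite on $N^\perp$, and write $x=(\xi,\eta)\in N\times N^\perp$. The equation $\nabla_\eta F=0$ defines an analytic function $\eta=\gamma(\xi)$. Put $\varphi(\xi)=F(\xi,\gamma(\xi))$ and $\rho=\eta-\gamma(\xi)$. Then, with $H=H(\xi)$ uniformly positive definite,

$$F=\varphi+\tfrac12\rho^TH\rho+O(|\rho|^3),\quad \nabla_\eta F=H\rho+O(|\rho|^2),\quad \nabla_\xi F=\nabla\varphi-\gamma'^{\,T}H\rho+O(|\rho|^2). \tag{5.2}$$

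Hence $|\nabla F|\asymp|\nabla\varphi|+|\rho|$. For two points $x$ and $x_+$ near zero, (5.2) gives

$$\nabla F(x)^T(x_+-x)=\nabla\varphi(\xi)^T(\xi_+-\xi)+\rho^TH\Gamma+O(|\rho|^2+|\rho||\rho_+|), \tag{5.3}$$

where $\Gamma=\gamma(\xi_+)-\gamma(\xi)-\gamma'(\xi)(\xi_+-\xi)$.

*Sufficiency.* Assume (5.1) and take $N=\mathbb Rv$. We have

$$\kappa(\xi^{2j}+|\gamma(\xi)|^2)\le\varphi(\xi)\le F(\xi,0)\le C\xi^{2j}.$$

By analyticity, $|\varphi'|\asymp|\xi|^{2j-1}$ and $\gamma'=O(|\xi|^{j-1})$.

Consider a late successful iteration from $x$ to $x_+=x+d$. Put $e=F(x)$ and $\theta=1-1/(2j)$. Then $e\asymp\xi^{2j}+|\rho|^2$, so $e^\theta\le C|g|$. Also $|\xi|,|\xi_+|\le Ce^{1/(2j)}$. By Lemma 3.3 it suffices to prove

$$e^\theta|d|\le CbP. \tag{5.4}$$

If $|d|\le|g|/b$, this follows from (2.8). Otherwise (2.8) gives

$$|\rho|^2\le C|g|^2\le CbP. \tag{5.5}$$

Let $X=e^\theta|\xi_+-\xi|$. The bounds on $\xi$ and $\xi_+$ give

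$$X\le Ce,\qquad |\varphi(\xi)-\varphi(\xi_+)|\le CX,\qquad e^{1/2}|\Gamma|\le CX.$$

Since $F(x_+)\le F(x)$, we also have $|\rho_+|^2\le C(|\rho|^2+X)$.

Fix a small $\epsilon>0$. If $|\rho|^2\ge\epsilon e$, then $X\le C|\rho|^2/\epsilon$. If $|\rho|^2<\epsilon e$, then $\xi^{2j}\asymp e$, so the first term on the right of (5.3) has modulus at least $\kappa X$. Moreover $0\le-g^Td\le2P$, by $\phi(d)\le\phi(-d)$ and (3.3). Thus

$$\kappa X\le2P+C\sqrt\epsilon\,X+C|\rho|^2+C|\rho|\sqrt X,$$

with constants that do not depend on small $\epsilon$. For sufficiently small $\epsilon$, both cases therefore give $X\le C(P+|\rho|^2)\le CbP$.

Finally, $|d|\le C(|\xi_+-\xi|+|\rho|+|\rho_+|)$. Hence $e^\theta|d|\le CX+C|g|\sqrt{bP}$, and (5.5) gives (5.4).

*Necessity.* Suppose that (5.1) fails for all $v$ and $j$. Then the Hessian is singular, and we let $N$ be its null space. Thus $\gamma(\xi)=O(|\xi|^2)$, $\nabla^2\varphi(0)=0$, and $\varphi$ has a strict local minimum at zero. We apply Lemma 4.1, whose condition (d) is now trivial.

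*Case 1: $\dim N\ge2$.* The cubic terms of $\varphi$ vanish, because $\varphi\ge0$. So $|\nabla^2\varphi|\le C|\xi|^2$ and $|\nabla\varphi|\le C|\xi|^3$. By (2.10), zero is an isolated stationary point of $\varphi$. For a small $\epsilon>0$, define

$$\xi_{k+1}=\xi_k-g_k+\epsilon\frac{|g_k|}{|\xi_k|}w_k,\qquad g_k=\nabla\varphi(\xi_k). \tag{5.6}$$

Here $w_k\in N$ is chosen with $\|w_k\|=1$, $w_k^Tg_k=0$ and $w_k^T\xi_k\ge0$.

If $0<|\xi_k|\le\epsilon$, then $|\xi_{k+1}-\xi_k|\le C\epsilon|g_k|/|\xi_k|\le|\xi_k|$. The Taylor remainder of $\varphi$ is then at most $C\epsilon^2|g_k|^2$. For small $\epsilon$ it follows that

$$\varphi(\xi_k)-\varphi(\xi_{k+1})\ge\tfrac34|g_k|^2,\qquad |\xi_{k+1}|\ge|\xi_k|-|g_k|>0. \tag{5.7}$$

Choose $\xi_1$ with $0<|\xi_1|<\epsilon$ and with $\varphi(\xi_1)$ less than the minimum of $\varphi$ on $\epsilon\le|\xi|\le2\epsilon$. The sequence then stays in $|\xi|<\epsilon$. The first part of (5.7) gives $g_k\to0$, so $\xi_k\to0$. The second part then forces $\sum|g_k|/|\xi_k|=\infty$.

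Let $u_k=(\xi_k,\gamma(\xi_k))$. Then $\nabla F(u_k)=(g_k,0)$, $\ \tau_k=|g_k|^2$ and $\|s_k\|\sim\epsilon|g_k|/|\xi_k|$. Also $|g_{k+1}-g_k|\le C|\xi_k||g_k|$ and $|\xi_{k+1}-\xi_k|\le C|\xi_k|^2$, which give the limits in (a). All the hypotheses of Lemma 4.1 hold.

*Case 2: $\dim N=1$.* Let $2j$ be the order of $\varphi$ at zero. If $\gamma=O(|\xi|^j)$, then (5.2) would give (5.1). Hence $\gamma(\xi)=\gamma_0\xi^i+O(|\xi|^{i+1})$ with $\gamma_0\ne0$ and $2\le i<j$.

For large $k$, let $\xi_k$ be the small solution of $\varphi(\xi_k)=k^{-2j}$ that has sign $(-1)^k$. Put $D_k=k^{-2j}-(k+1)^{-2j}\asymp k^{-2j-1}$. Then $|\xi_k|\asymp1/k$ and $\xi_{k+1}/\xi_k\to-1$. The vector $\Gamma$ for the step from $\xi_k$ to $\xi_{k+1}$ is

$$\Gamma_k=[(-1)^i-1+2i]\,\gamma_0\xi_k^i+o(k^{-i}),$$

so $|\Gamma_k|\asymp k^{-i}$. Define $u_k=(\xi_k,\gamma(\xi_k)+\rho_k)$, where

$$H(\xi_k)\rho_k=-\left[D_k+\varphi'(\xi_k)(\xi_{k+1}-\xi_k)\right]\Gamma_k/|\Gamma_k|^2. \tag{5.8}$$

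The bracket is $O(k^{-2j})$. Therefore $|\rho_k|=O(k^{i-2j})=O(k^{-j-1})$, and $|\rho_k|^2=o(D_k)$. Equations (5.2) and (5.3) now give

$$\tau_k\sim D_k,\qquad F(u_k)-F(u_{k+1})\sim D_k,\qquad |\nabla F(u_k)|^2=o(D_k).$$

Finally $\|s_k\|$ is asymptotic to a positive multiple of $1/k$. So Lemma 4.1 applies. $\square$

The function $F(x)=x^4$ of one variable satisfies (5.1) but not Condition (L). In fact (5.1) holds at every strict local minimizer of an analytic function of one variable. Thus a counterexample with a strict minimizer, as in Theorem 4.2, need not exist when $\dim T=1$.

## 6. Minimax and $L_1$ Problems

This section writes out Condition (L) for the two problems of Yuan (1983). Let $f$ be analytic near a Kuhn-Tucker point $x^*$ with a unique multiplier, and put $G_i=\nabla^2f_i(x^*)$.

For the minimax problem $h(z)=\max_iz_i$, let $I=\{i:f_i(x^*)=F(x^*)\}$, and assume $\lambda_i^*>0$ on $I$. For the $L_1$ problem $h(z)=\sum|z_i|$, let $I=\{i:f_i(x^*)=0\}$, and assume $|\lambda_i^*|<1$ on $I$. In both cases $x^*$ is regular and

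$$T=\{v:\nabla f_i(x^*)^Tv=0,\ i\in I\}.$$

Second order sufficiency requires $\sum\lambda_i^*v^TG_iv>0$ for all nonzero $v\in T$.

**Theorem 6.1** *Under these assumptions, Corollary 3.5 applies at $x^*$ if every nonzero $v\in T$ satisfies*

$$\max_{i\in I}v^TG_iv>0\qquad\text{(minimax)}, \tag{6.1}$$

$$\sum_{i\notin I}\operatorname{sign}(f_i(x^*))\,v^TG_iv+\sum_{i\in I}|v^TG_iv|>0\qquad(L_1). \tag{6.2}$$

*If, in addition, $x^*$ is a local minimizer, then Theorem 3.6 applies.*

**Proof** The left-hand sides equal $q(v)$, so Lemma 2.1 gives Condition (L). $\square$

Thus in the minimax problem the weighted mean of the curvatures is replaced by their maximum. It is enough that one active function has a positive definite Hessian.

For some problems the hypotheses hold automatically. Let $f_0$ be any analytic function of a real matrix $X$ with at least as many rows as columns, and consider

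$$F(X)=f_0(X)+\mu\|X^TX-I\|_1. \tag{6.3}$$

Here $I$ is the identity, $\|\cdot\|_1$ sums the absolute values of the entries, and $f=(f_0,X^TX-I)$, with the second component in the space of symmetric matrices.

**Corollary 6.2** *For every sufficiently large $\mu$ and every $\beta>0$, there is $\Delta_0>0$ with the following property. Each run for (6.3) with $X_1^TX_1=I$, $|B_k|\le\beta$ and $\bar\Delta\le\Delta_0$ has finite length and converges to a Kuhn-Tucker point with orthonormal columns.*

**Proof** On the compact set $K=\{X:|X^TX-I|\le\frac12\}$, the derivative of $X^TX$ is onto the symmetric matrices. So the multiplier of the second component at a Kuhn-Tucker point in $K$ is unique, and it is bounded independently of $\mu$. Its dual norm would equal $\mu$ if $X^TX\ne I$. For large $\mu$, all Kuhn-Tucker points in $K$ therefore have orthonormal columns and are regular.

At these points $q(Z)=f_0''(X)[Z,Z]+2\mu\|Z^TZ\|_1$. For large $\mu$ this is positive for all $Z\ne0$.

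Also, for large $\mu$, the conditions $X\in K$ and $F(X)\le F(X_1)$ imply $|X^TX-I|\le\frac14$. Hence, if $\Delta_0$ is small, the run stays in $K$ and satisfies (3.1). Theorem 3.4 applies. $\square$

## 7. Discussion

The term $p(r''(0)[v,v])$ in (3.5) is the penalty for leaving a curved active manifold along its tangent. It causes the effect found by Maratos (1978), which can restrict these algorithms to linear convergence (Yuan, 1984). Lemma 3.1 shows that the same term does the work of a strongly convex model: with bounded matrices, a short step can succeed only if it reduces $F$ by a multiple of its squared length. Curvature of the feasible set plays a related part in the generalized power method of Journée, Nesterov, Richtárik and Sepulchre (2010).

Our results have the following limits.

* Sections 2 and 3 use analyticity only through (2.10) and two continuous derivatives. Under second order sufficiency, (2.10) is automatic.
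* Theorem 3.4 requires (3.1), which Yuan's theorem does not. Under Condition (L), general indefinite matrices satisfying only (1.5) are covered by the local result, Theorem 3.6.
* Theorem 4.2 concerns what the first two derivatives can guarantee. We have not classified the individual nonsmooth functions that violate Condition (L).
* The matrices (4.3) are constructed for the purpose. We make no claim that a particular quasi-Newton scheme produces a run of infinite length.
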